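# On the exact query exponent for learning states from the circular and Gaussian ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many statistical queries are needed, on average, to learn the Born distribution of a $d$-dimensional state drawn from a symmetric space of type AI, AII or DIII, or from a classical compact group. For tolerance $\tau$, earlier work gave lower bounds of the form $e^{\Omega(d\tau^2)}$. We show that the answer is $\Theta(d)\,e^{\Theta(d\tau^2/\varepsilon^2)}$ whenever $\tau\le\varepsilon$ and the target error $\varepsilon$ stays a constant below the error of the uniform guess. When $\tau/\varepsilon\to0$ we find the exact constant in the exponent. When $\tau/\varepsilon$ is a constant greater than one, no number of queries suffices. These conclusions hold even if only an $e^{-cd}$ fraction of the ensemble is to be learned.

## 1. Introduction

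Random states serve as models of chaotic dynamics and of generic quantum computations. Measuring such a state in a fixed basis produces a random probability distribution on $d=2^n$ outcomes, its Born distribution. In the statistical query model [4], a learner sees expectation values of this distribution up to an adversarial error $\tau$, and must recover it to total variation distance $\varepsilon$.

Nietner et al. [2] proved that this task is hard for Haar random unitaries. Shaya et al. [3] treated the orthogonal and symplectic groups. West [1] treated the circular orthogonal and symplectic ensembles (AI and AII) and the ensemble of fermionic Gaussian covariance matrices (DIII). The main theorem of Ref. [1] states that learning a fraction $\beta$ of one of these three ensembles with $q$ queries forces

$$
q+1\ \ge\ \Big(\frac\beta2-e^{-(d-2)\xi'^2/96}\Big)\exp\Big[\frac{(d-2)(\tau-2/(d-1))^2}{384}\Big], \tag{1}
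$$

provided $\tau>2/(d-1)$ and $\xi'=\xi_0-10/d-\varepsilon-\tau\ge0$. Here $\xi_0$ is the limiting error of the uniform guess. The bounds of Refs. [2, 3] have the same form. Their exponent does not grow as $\varepsilon$ shrinks, they are trivial for $\tau\lesssim d^{-1/2}$, and they come with no matching algorithm. This leaves the question:

> *How many queries does it actually take to learn these Born distributions?*

Our answer involves a function $v(\varepsilon)$, defined by a scalar variational problem, with $v(\varepsilon)\sim4\varepsilon^2$ as $\varepsilon\to0$.

**Theorem 1** (Informal). *For $\tau\ll\varepsilon<\xi_0$, learning the AI, AII or DIII ensemble, or a classical compact group, takes*

$$\Theta(d)\,\exp\Big[(1+o(1))\frac{d\tau^2}{2v(\varepsilon)}\Big]$$

*queries, whether one must learn almost all of the ensemble or only an $e^{-cd}$ fraction. The task is solvable for $\tau\le\varepsilon$ and becomes unsolvable just above this tolerance.*

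This sharpens Eq. (1) in several ways.

- The constant $1/384$ is replaced by the optimal one, $1/(2v(\varepsilon))$. For AI and AII this is always at least $0.70$. In every case it grows like $1/(8\varepsilon^2)$.
- At fixed $\varepsilon$ and $\tau\lesssim d^{-1/2}$, where Eq. (1) says nothing, the complexity is $\Theta(d)$.
- The bound does not deteriorate as $\beta$ falls to $e^{-cd}$, whereas Eq. (1) is trivial for $\beta\le e^{-d\tau^2/384}$.

Several of our tools come from database privacy. The noise scale $d^{-1/2}$ and reconstruction by exhaustive querying go back to Dinur and Nissim [5]. Dwork and Yekhanin [6] gave a Fourier attack and a tradeoff between noise and query count. Our main oracle updates a hypothesis only when forced to, as in Refs. [9, 10], and we count its transcripts as in Ref. [11]. Feldman [7] characterises statistical query complexity in general, but only up to constant factors in the tolerance, which would change the exponent here. Filmus, Moran and Nesterova [8] study worst-case Euclidean reconstruction, and we borrow the midpoint oracle used there.

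Section 2 fixes the model, states Theorem 1 formally, and reduces the ensembles to gamma variables. Section 3 studies $v$. Section 4 proves the theorem, and Section 5 lists what remains open.

## 2. Preliminaries

### 2.1. Statistical query learning

We regard distributions as vectors and write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. A query is a vector $\varphi\in[-1,1]^d$. An answer is *valid* if it is within $\tau$ of $\langle\varphi,P\rangle$.

Algorithms are deterministic, adaptive and measurable. An algorithm *$\varepsilon$-learns* $P$ if, for all valid answers, it outputs a probability distribution $Q$ with $\mathrm{TV}(P,Q)\le\varepsilon$. (Eq. (1) also needs the output to be normalised: for AI, the constant vector $(\log2)/d$ has error about $(\log 2)/2<\xi_0$.) Let $q(\varepsilon,\tau,\beta)$ be the least number of queries with which some algorithm $\varepsilon$-learns a fraction $\beta$ of the ensemble. This is nondecreasing in $\tau$. Our lower bounds extend to randomised algorithms by fixing their coins.

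Put $a=1$ for AI, AII and the unitary and symplectic groups, and $a=1/2$ for DIII and the orthogonal group. Let $\gamma$ be the law with density $f(x)\propto x^{a-1}e^{-ax}$ on $(0,\infty)$. It has mean $1$ and variance $1/a$. The constant $\xi_0=\mathbb E_\gamma(X-1)_+$ equals $1/e$ for $a=1$ and $\sqrt{2/(\pi e)}$ for $a=1/2$. For $0<\varepsilon\le\xi_0$ define

$$
v(\varepsilon)=\inf\big\{\mathbb E(X-Z)^2:\ X\sim\gamma,\ \ B\in\{0,1\},\ \ Z\text{ independent of }B,\ \ \mathrm{Cov}(X,B)\ge\varepsilon\big\}, \tag{2}
$$

where the infimum is over joint laws of real random variables $(X,B,Z)$.

**Theorem 1** (Formal). *For every $\delta\in(0,1)$ there are $c>0$ and $d_0$ such that the following holds for each of the six ensembles, all $d=2^n\ge d_0$, all $0<\varepsilon\le\xi_0$ and all $\tau\ge0$. Write $q=q(\varepsilon,\tau,\beta)$, $\xi=\xi_0-\varepsilon$ and $\kappa=d\tau^2/(2v(\varepsilon))$.*

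*(a) If $\tau\le c\varepsilon$, $\xi\ge\delta$ and $\beta\ge e^{-cd}$, then $q\ge c\,d\,e^{(1-\delta)\kappa}$.*

*(b) If $\tau\le c\varepsilon$ and $\beta\le1-e^{-cd}$, then $q\le c^{-1}d\,e^{(1+\delta)\kappa}$.*

*(c) If $\tau\le\varepsilon$, then $q\le2^d$. If $\tau\ge(1+\delta)\varepsilon$, $\xi\ge\delta$ and $\beta\ge e^{-cd}$, then $q=\infty$.*

*(d) For every $\xi\ge0$ we have $q+1\ge(c\beta-e^{-cd\xi^2})\,e^{E}$. Here one may always take $E=a(d-1)\tau^2/2$, and one may take $E=(1-\delta)\kappa$ if $\tau\le c\varepsilon$.*

We shall see that $v(\varepsilon)=\Theta(\varepsilon^2)$. Parts (a)–(c) and monotonicity in $\tau$ therefore give

$$q=\Theta(d)\,e^{\Theta(d\tau^2/\varepsilon^2)}\qquad\text{for all }0\le\tau\le\varepsilon\le\xi_0-\delta\ \text{ and }\ e^{-cd}\le\beta\le1-e^{-cd}.$$

Part (d) covers errors approaching $\xi_0$, which Eq. (1) also allows.

### 2.2. Sampling from the ensembles

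Let $U$ and $O$ be Haar random unitary and orthogonal matrices, and let $J$ be the standard symplectic form. The AI, AII and DIII ensembles are the laws of

$$V=U^{\mathsf T}U,\qquad V=JU^{\mathsf T}J^{\mathsf T}U,\qquad V=JO^{\mathsf T}J^{\mathsf T}O.$$

In the group cases $V$ is Haar random. The Born distribution is $P_x=|V_{x0}|^2$.

Put $N=d-1$. Let $X_1,\dots,X_N$ be independent with law $\gamma$, and set $S=\sum_iX_i$ and $D=X/S$.

**Lemma 1.** *Up to a fixed permutation of outcomes, $P$ has the law of $(T,(1-T)D)$, where $T$ is independent of $D$ and $\Pr[T>s]\le2e^{-Ns/2}$.*

*Proof.* For the symmetric spaces let $M$ be $U^{\mathsf T}U$, $U^{\mathsf T}J^{\mathsf T}U$ or $O^{\mathsf T}J^{\mathsf T}O$. The omitted factor $J$ is a signed permutation. Multiply the Haar matrix on the right by $W=1\oplus W'$, with $W'$ unitary or special orthogonal as appropriate. This preserves the law of $M$ and multiplies its first column by $W^{\mathsf T}$.

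Hence, given $T=|M_{00}|^2$, the rest of that column is uniform on a complex or real sphere of radius $\sqrt{1-T}$. Writing it as a normalised Gaussian vector gives the stated form. For AII and DIII, $M$ is antisymmetric and $T=0$. For AI, $T\sim\mathrm{Beta}(1,N/2)$ [1, §2.2], whose tail is $(1-s)^{N/2}$. For the groups the whole column is uniform on a sphere, and the usual spherical cap bound applies. ∎

**Lemma 2.** *Suppose $q$ queries $\varepsilon$-learn a fraction $\beta$ of the ensemble, and let $0\le s<1$. Then $q$ queries of the same tolerance $\varepsilon/(1-s)$-learn $D$ with probability at least $\beta-2e^{-Ns/2}$.*

*Proof.* Fix a value $T\le s$ at which the conditional success probability is at least this large. Valid answers for $D$ give valid answers for $(T,(1-T)D)$. Write the output as $(Q_0,(1-Q_0)Q')$ with $Q'$ a distribution. On success,

$$(1-T)\|D-Q'\|_1\le\|(1-T)D-(1-Q_0)Q'\|_1+|Q_0-T|\le2\varepsilon.\qquad∎$$

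### 2.3. Concentration of measure

We use three standard inequalities.

- *Hoeffding.* A sum of independent variables with ranges of lengths $l_i$ exceeds its mean by $s$ with probability at most $\exp(-2s^2/\sum_il_i^2)$.
- *Bernstein.* The average of $N$ independent copies of a fixed nonnegative variable with a finite exponential moment deviates from its mean by more than $s\in[0,1]$ with probability at most $2e^{-\Omega(Ns^2)}$.
- *Šidák* [14]. The centred Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.

Call a distribution $P$ *$\eta$-typical* if a uniform index $I$ can be coupled with $X\sim\gamma$ so that $\mathbb E|dP_I-X|\le\eta$. The next lemma is proved in Appendix A.

**Lemma 3.** *For fixed $\eta>0$, the Born distribution is $\eta$-typical with probability $1-e^{-\Omega(d)}$.*

## 3. The constant in the exponent

For a fixed pair $(X,B)$, minimising over $Z$ in Eq. (2) is the Wasserstein barycentre problem of Refs. [12, 13]. Here we also optimise over $B$. The following properties are proved in Appendix A.

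**Lemma 4.** *The function $v$ is nondecreasing, and $4\varepsilon^2\le v(\varepsilon)\le1/a$. The ratio $v(\varepsilon)/\varepsilon^2$ extends continuously to $[0,\xi_0]$, with value $4$ at $0$.*

A *splitting* consists of a number $\theta\in(0,1)$ and nonnegative random variables $(Y,\Delta)$ such that $X=Y+\Delta B\sim\gamma$, where $B$ is an independent Bernoulli$(\theta)$ bit. Its *spread* is $\theta(1-\theta)\mathbb E\Delta$ and its *variance* is $\theta(1-\theta)\mathbb E\Delta^2$. With $Z=Y+\theta\Delta$, these equal $\mathrm{Cov}(X,B)$ and $\mathbb E(X-Z)^2$.

**Lemma 5.** *(i) $v(\varepsilon)$ is the infimum of the variance over splittings of spread at least $\varepsilon$.*

*(ii) Given $\delta>0$ and $\varepsilon_0<\xi_0$, there are $\eta\in(0,\delta]$ and $K\ge1$ such that every $\varepsilon\in(0,\varepsilon_0]$ admits a splitting with $\Delta\le K\varepsilon$, spread exactly $(1+\eta)\varepsilon$, and variance at most $(1+\delta)v(\varepsilon)$.*

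*Proof.* To *collapse* $(Y,\Delta)$ on an event is to replace it there by $(Y+\Delta B',0)$, where $B'$ is a fresh copy of $B$. The event may depend on $(Y,\Delta)$ and on extra independent randomness. Collapsing preserves the law of $Y+\Delta B$.

(i) Every splitting of spread at least $\varepsilon$ gives a triple admissible in Eq. (2). Conversely, take an admissible triple and put $\theta=\mathbb EB$. Given $Z$, and independently of $B$, draw $X^0$ and $X^1$ from the conditional laws of $X$ given $(Z,B=0)$ and $(Z,B=1)$. Then $(X^B,B,Z)$ has the original law.

Put $Y=X^0$ and $\Delta=X^1-X^0$. We have $\mathrm{Cov}(X,B)=\theta(1-\theta)\mathbb E\Delta$. Conditioning on $(Z,X^0,X^1)$ gives $\mathbb E(X-Z)^2\ge\theta(1-\theta)\mathbb E\Delta^2$. Collapsing on $\{\Delta<0\}$ can only raise the spread and lower the variance.

(ii) By Lemma 4, choose $\eta$ so that $(1+2\eta)\varepsilon_0\le\xi_0$ and $v((1+2\eta)\varepsilon)<(1+\delta)v(\varepsilon)$ for all $\varepsilon\le\varepsilon_0$. Take a splitting of spread at least $(1+2\eta)\varepsilon$ and variance at most $(1+\delta)v(\varepsilon)$. Collapsing on $\{\Delta>K\varepsilon\}$ lowers the spread by at most $(1+\delta)v(\varepsilon)/(K\varepsilon)$, which is below $\eta\varepsilon$ for a large constant $K$. A further collapse on an independent event makes the spread exactly $(1+\eta)\varepsilon$. ∎

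As an example, $\varepsilon=\xi_0$ forces $B=\mathbf 1[X>1]$, and the best splitting couples the two conditional laws of $X$ monotonically. For $a=1$ this gives

$$v(1/e)=\frac{e-1}{e^2}\int_0^1\log^2\Big(e-1+\frac1u\Big)\,du=0.7136\ldots,$$

which yields the constant $0.70$ quoted in the introduction.

## 4. Proof of Theorem 1

Sections 4.1–4.4 prove lower bounds for learning $D$. Section 4.5 gives the algorithm, and Section 4.6 combines the results.

Throughout, $\delta\in(0,1/10)$ is fixed and $N$ is large. In Sections 4.1–4.3 we also fix $\varepsilon_0<\xi_0$, assume $\varepsilon\le\varepsilon_0$, and write $v=v(\varepsilon)$. Constants may depend on $\delta$ and $\varepsilon_0$, but not on $N$, $\varepsilon$ or $\tau$.

### 4.1. Coarse queries

We first identify the tolerances at which learning is impossible.

**Theorem 2.** *If $\tau\ge(1+2\delta)\varepsilon$, every algorithm $\varepsilon$-learns $D$ with probability $e^{-\Omega(N)}$, however many queries it makes.*

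Generate $X_i=Y_i+\Delta_iB_i$ from independent copies of the splitting in Lemma 5(ii). We condition on $\omega=(Y_i,\Delta_i)_{i\le N}$, which leaves only the independent bits $B_i$ unknown. Put $\bar S=\mathbb E[S\mid\omega]$ and $\zeta=\eta/10$. Call $\omega$ *regular* if

$$
|\bar S-N|\le\zeta N,\qquad\Big|\theta(1-\theta)\sum_i\Delta_i-(1+\eta)\varepsilon N\Big|\le\zeta\varepsilon N,\qquad\theta(1-\theta)\sum_i\Delta_i^2\le(1+2\delta)vN.
$$

Regularity fails with probability $e^{-\Omega(N)}$. For the first condition, Jensen's inequality shows that $\bar S$ inherits the Chernoff bounds of $S$. The other two follow from Hoeffding's inequality, since $\Delta_i\le K\varepsilon$ and $v\ge4\varepsilon^2$.

**Lemma 6.** *There are constants $m\ge2$ and $c_1>0$ with the following property. Let $\omega$ be regular, and let $D^1,\dots,D^m$ be independent samples of $D$ given $\omega$. With probability at least $1-e^{-mc_1N}$, we have $\mathrm{TV}(D^1,D^2)\le(1+2\eta)\varepsilon$, and no distribution is within $\varepsilon$ of all $m$ samples. In particular, for every distribution $Q$,*

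$$\Pr[\mathrm{TV}(D,Q)\le\varepsilon\mid\omega]\le e^{-c_1N}. \tag{3}$$

*Proof.* Take $m\ge(K/\zeta)^2$ and put $\hat\theta_i=\frac1m\sum_jB_i^j$. Then $\mathbb E|\hat\theta_i-\theta|\le\zeta/(2K)$. By Hoeffding's inequality, with probability $1-e^{-\Omega(N)}$,

$$
\max_j|S^j-\bar S|\le\zeta\varepsilon N,\qquad\sum_i\Delta_i|\hat\theta_i-\theta|\le\zeta\varepsilon N,\qquad\tfrac12\|X^1-X^2\|_1\le(1+\eta+2\zeta)\varepsilon N.
$$

Assume these bounds. Since $\|\bar SD^j-X^j\|_1=|\bar S-S^j|$, we get

$$\mathrm{TV}(D^1,D^2)\le\frac{1+\eta+3\zeta}{1-\zeta}\,\varepsilon\le(1+2\eta)\varepsilon.$$

Let $\rho(u)=u_+-\theta u$, a convex 1-Lipschitz function. For every distribution $Q$,

$$
\bar S\,\mathrm{TV}(D^j,Q)=\sum_i\rho(\bar SD^j_i-\bar SQ_i)\ge\sum_i\rho(X_i^j-\bar SQ_i)-|S^j-\bar S|. \tag{4}
$$

The piecewise linear function $y\mapsto\frac1m\sum_j\rho(X_i^j-y)$ is minimised at $Y_i$ or at $Y_i+\Delta_i$. Its minimum is

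$$
\Delta_i\min\{\hat\theta_i(1-\theta),\,(1-\hat\theta_i)\theta\}\ \ge\ \Delta_i\big(\theta(1-\theta)-|\hat\theta_i-\theta|\big). \tag{5}
$$

The average of Eq. (4) over $j$ is therefore at least $(1+\eta-3\zeta)\varepsilon N>\varepsilon\bar S$. So some $D^j$ is farther than $\varepsilon$ from $Q$.

Finally, the $m$th power of the probability in Eq. (3) is the probability that all $m$ samples are within $\varepsilon$ of $Q$. ∎

*Proof of Theorem 2.* Fix a regular $\omega$ and draw $M=\lfloor e^{c_1N/2}\rfloor$ conditionally independent samples. Except with probability $e^{-mc_1N/2}$, the conclusion of Lemma 6 holds for every ordered $m$-tuple of distinct indices.

All pairs of samples are then within total variation distance $\tau$, so the values of any query on the samples lie in an interval of length $2\tau$. Answering with its midpoint is valid for all samples at once. The resulting output is within $\varepsilon$ of fewer than $m$ of them. Taking expectations, the conditional success probability is at most $m/M+e^{-mc_1N/2}$. ∎

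### 4.2. The exponential lower bound

We now obtain the sharp exponent together with the prefactor $N$. Write $\kappa_N=N\tau^2/(2v)$.

**Theorem 3.** *There are constants $c_2>0$ and $\kappa_0\ge1$ such that, if $\tau\le c_2\varepsilon$ and $\kappa_N\ge\kappa_0$, every algorithm with $q\le Ne^{(1-9\delta)\kappa_N}$ queries $\varepsilon$-learns $D$ with probability $e^{-\Omega(N)}$.*

Fix a regular $\omega$. The oracle keeps a state $h\in\mathbb R^N$, initially zero, which defines

$$
p_i=\frac{\theta e^{h_i\Delta_i}}{1-\theta+\theta e^{h_i\Delta_i}},\qquad z_i=Y_i+\Delta_ip_i,\qquad\Lambda(h)=\sum_i\Big[h_i\Delta_iB_i-\log\big(1-\theta+\theta e^{h_i\Delta_i}\big)\Big].
$$

Thus $\Lambda(h)$ is the log-likelihood ratio of the biases $(p_i)$ against the bias $\theta$, evaluated at the true bits. Its gradient is $X-z$. Set

$$
\Gamma=(1-2\delta)N\tau,\qquad H=(1+3\delta)vN,\qquad\lambda=\frac\Gamma H,\qquad g=\frac{\Gamma^2}{2H},
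$$

$$
\chi=\frac{\delta}{K^2},\qquad\alpha=\min\Big\{\frac{\chi^2}4,\frac{c_1}2\Big\},\qquad k=\Big\lfloor\frac{\alpha N}{g}\Big\rfloor.
$$

We have $(1-7\delta)\kappa_N\le g\le N\tau^2/(8\varepsilon^2)$ and $\lambda\le\tau/(4\varepsilon^2)$. For small $c_2$ it follows that $\lambda K\varepsilon\le\chi$ and $\alpha N/2\le kg\le\alpha N$. Call a state *tame* if $\sum_i(p_i-\theta)^2\le\chi^2N$.

Let $\hat S$ be $S$ rounded up to a multiple of $\delta N\tau$. The oracle handles a query $\varphi$ as follows.

1. While $|\langle\varphi,X-z\rangle|>\Gamma$, it updates $h\leftarrow h\pm\lambda\varphi$, with the sign of $\langle\varphi,X-z\rangle$. It *aborts* if this update is the $k$th overall or produces a state that is not tame.
2. It answers $\langle\varphi,z\rangle/\hat S$.

If $S\ge(1-\delta)N$, every answer given is valid, because

$$
\Big|\frac{\langle\varphi,z\rangle}{\hat S}-\frac{\langle\varphi,X\rangle}{S}\Big|\le\frac{\Gamma+\hat S-S}{\hat S}\le\tau. \tag{6}
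$$

**Lemma 7.** *Every update increases $\Lambda$ by at least $g$. For each fixed $h$ we have $\Pr[\Lambda(h)\ge kg\mid\omega]\le e^{-kg}$. If $h$ is not tame, we also have $\Pr[\Lambda(h)\ge0\mid\omega]\le e^{-\chi^2N/2}$.*

*Proof.* Every update starts from a tame state, and along it each $p_i$ moves by at most $\lambda K\varepsilon\le\chi$. So $\sum_i|p_i-\theta|\le2\chi N$ along the whole segment. There the second derivative of $-\Lambda$ in direction $\varphi$ is at most

$$\sum_i\Delta_i^2p_i(1-p_i)\le(1+2\delta)vN+2\chi K^2\varepsilon^2N\le H.$$

By Taylor's theorem the gain is at least $\lambda\Gamma-\lambda^2H/2=g$.

The two tail bounds follow from Markov's inequality, using $\mathbb E[e^{\Lambda(h)}\mid\omega]=1$ and

$$
\mathbb E[e^{\Lambda(h)/2}\mid\omega]=\prod_i\Big(\sqrt{\theta p_i}+\sqrt{(1-\theta)(1-p_i)}\Big)\le\prod_i\sqrt{1-(p_i-\theta)^2}.\qquad∎
$$

*Proof of Theorem 3.* The *record* of a run consists of $\hat S$ and, for each update, its sign and the position of the query that caused it. Given $\omega$ and the record, one can replay the run without knowing the bits. Hence the record determines the final state and, if there is no abort, the output.

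Given $\omega$, the number $\hat S$ takes at most $K\varepsilon/(\delta\tau)+2$ values. This is $O(\sqrt N)$ because $\kappa_N\ge1$. We also have $q/k\le(2g/\alpha)e^{(1-2\delta)g}$. For large $\kappa_0$, the number of records is therefore

$$
R\le N\,2^k\binom{q+k}{k}\le N\big(2e(1+q/k)\big)^k\le Ne^{(1-\delta)kg}\le Ne^{\alpha N}.
$$

By Lemma 7, an abort ends either in a state with $\Lambda\ge kg$ or in a non-tame state with $\Lambda\ge0$. A union bound over records shows that aborts have conditional probability at most

$$Re^{-kg}+Re^{-\chi^2N/2}\le Ne^{-\delta\alpha N/2}+Ne^{-\alpha N}.$$

By Eq. (3), the probability of finishing with an output within $\varepsilon$ of $D$ is at most $Re^{-c_1N}\le Ne^{-\alpha N}$. It remains to add the probabilities that $\omega$ is irregular and that $S<(1-\delta)N$. Both are $e^{-\Omega(N)}$. ∎

### 4.3. Exact queries

When $\kappa_N$ is bounded, the answers may be arbitrarily precise. We then replace counting by a volume estimate.

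**Theorem 4.** *There is a constant $c_3>0$ such that every algorithm with fewer than $c_3N$ queries $\varepsilon_0$-learns $D$ with probability $e^{-\Omega(N)}$, even if $\tau=0$.*

*Proof.* Fix $\varepsilon_1\in(\varepsilon_0,\xi_0)$. Apply Eq. (3) with $\varepsilon_1$ in place of both $\varepsilon$ and $\varepsilon_0$, and average over $\omega$. This gives a constant $\alpha>0$ such that

$$\Pr[\mathrm{TV}(D,Q)\le\varepsilon_1]\le e^{-3\alpha N}\quad\text{for every }Q. \tag{7}$$

Let $k=\lceil c_3N\rceil$. Exact answers are determined by $S=\langle\mathbf 1,X\rangle$ and the numbers $\langle\varphi,X\rangle$. After orthogonalising and padding these measurements, the output is a function $Q_y$ of $y\in\mathbb R^k$. Here $y_j=\langle u_j,X\rangle$, the $u_j$ are orthonormal, and $u_j$ depends only on $y_1,\dots,y_{j-1}$.

Let $E_y$ be the affine subspace of points giving the measurements $y$, and let $F=f^{\otimes N}$. Repeated use of Fubini's theorem gives $\Pr[X\in A]=\int dy\int_{A\cap E_y}F$ for Borel sets $A$.

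Let $G$ be the set of positive vectors $x$ such that $N/2\le\|x\|_1\le2N$ and $\prod_{i\in I}(1+1/x_i)\le e^{\alpha N}$ for every set $I$ of $k$ indices. Since $C=\mathbb E(1+1/X_1)^{1/4}$ is finite,

$$\Pr[X\notin G]\le e^{-\Omega(N)}+\binom NkC^ke^{-\alpha N/4}=e^{-\Omega(N)}$$

for small $c_3$.

*The mass on one subspace.* Let $A_y$ be the set of $x\in G\cap E_y$ with $\mathrm{TV}(x/\|x\|_1,Q_y)\le\varepsilon_0$. By the Cauchy–Binet formula, the matrix with rows $u_j$ has a minor of modulus at least $\binom Nk^{-1/2}$, on some set $I$ of $k$ columns. This modulus is the Jacobian of the bijection $(x,w)\mapsto x+w$ from $E_y\times\mathbb R^I$ to $\mathbb R^N$.

For $x\in A_y$ and $w\in[0,1]^I$ we have $F(x+w)\ge e^{-k-\alpha N}F(x)$. Moreover, the normalisations of $x$ and $x+w$ are within total variation distance $2k/N\le\varepsilon_1-\varepsilon_0$. Integrating over $(x,w)$ and using Eq. (7),

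$$\int_{A_y}F\le\binom Nk^{1/2}e^{k-2\alpha N}.$$

*The volume of the measurements.* The set $G$ meets at most $\binom{N+\lfloor2N/L\rfloor}{N}\le e^{\alpha N}$ cubes of the grid of side $L$, for a large constant $L$. Let $x^0$ be a corner of one such cube. The triangular map $y\mapsto(y_j-\langle u_j,x^0\rangle)_j$ preserves volume, and it sends the measurements of every point of that cube into the ball of radius $L\sqrt N$. So the vectors $y$ arising from $G$ lie in a set of volume at most $e^{\alpha N}(2\pi eL^2N/k)^{k/2}$.

Multiplying the two estimates, success with $X\in G$ has probability at most

$$\binom Nk^{1/2}\big(2\pi e^3L^2N/k\big)^{k/2}e^{-\alpha N},$$

which is $e^{-\Omega(N)}$ for small $c_3$. ∎

### 4.4. Errors close to that of the uniform guess

Near $\xi_0$ there is no room to truncate the splitting, and we use oracles that never update.

**Theorem 5.** *There are constants $C,c_4>0$ such that, for $0\le\xi<\xi_0$, every $q$-query algorithm $(\xi_0-\xi)$-learns $D$ with probability at most $Ce^{-c_4N\xi^2}+C(q+1)e^{-E}$. One may always take $E=aN\tau^2/2$. If $\tau\le c_4$, one may take $E=(1-6\delta)N\tau^2/(2v(\xi_0))$.*

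*Proof.* We may assume $\xi,\tau>0$. Generate $X$ and $\omega$ as before, now from a fixed splitting of spread at least $\xi_0$ and variance $w\le(1+\delta)v(\xi_0)$. Since $\Delta B\le X$, the variable $\Delta$ has a finite exponential moment.

Let $b_i$ be any functions of $\omega$ with $|b_i|\le\Delta_i$. Conditioning on $\omega$ first, we get for small $\lambda>0$

$$
\mathbb Ee^{\lambda\sum_ib_i(B_i-\theta)}\le\Big(1+\tfrac12\lambda^2\theta(1-\theta)\,\mathbb E\Delta^2e^{\lambda\Delta}\Big)^N\le e^{N\lambda^2w/(2(1-\delta))}.
$$

Taking $\lambda=(1-\delta)s/w$ gives, for all $s\ge0$ below a constant,

$$
\Pr\Big[\Big|\sum_ib_i(B_i-\theta)\Big|>Ns\Big]\le2e^{-(1-\delta)Ns^2/(2w)}. \tag{8}
$$

Let $Q$ depend on $\omega$ only, and consider the right side of Eq. (4). By the computation in Eq. (5) with $\hat\theta_i=\theta$, the sum there has conditional mean at least $\theta(1-\theta)\sum_i\Delta_i$. Its deviation from its conditional mean has the form treated in Eq. (8), and so does $S-\bar S$. Bernstein's inequality controls $\theta(1-\theta)\sum_i\Delta_i$ and $\bar S$. Allowing each of these four quantities a deviation of $\xi N/5$, we obtain

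$$\Pr[\mathrm{TV}(D,Q)\le\xi_0-\xi]\le8e^{-\Omega(N\xi^2)}. \tag{9}$$

*Small $\tau$.* Let $z=\mathbb E[X\mid\omega]$, and let $\hat S$ be $S$ rounded up to the grid $\bar S+\delta N\tau\mathbb Z$. Answer every query by $\langle\varphi,z\rangle/\hat S$. Except with probability $O(e^{-E})$, we have $S\ge(1-\delta)N$ and $|S-\bar S|\le N\tau$, which leaves $O(1/\delta)$ possible grid positions.

For each position, all queries and the output are functions of $\omega$. By Eq. (6), an answer is valid unless $|\langle\varphi,X-z\rangle|>(1-2\delta)N\tau$. By Eq. (8), this has probability at most $2e^{-E}$. A union bound over positions and queries, together with Eq. (9), proves the claim.

*General $\tau$.* Answer $\varphi$ by $\bar\varphi=\frac1N\sum_i\varphi_i$, as in Refs. [1–3]. The queries and output are then fixed. By Eq. (9) and symmetry, it suffices to show that $\Pr[\langle\varphi,D\rangle>\mu]\le e^{-aN\tau^2/2}$ for $\mu=\bar\varphi+\tau$.

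We may assume $-1<\bar\varphi<\mu<1$. Put $\lambda=\tau/(1-\mu^2)$. Chernoff's bound for $\sum_i(\varphi_i-\mu)X_i$ bounds the probability by $\prod_i(1-\lambda(\varphi_i-\mu))^{-a}$. Concavity in $\varphi_i\in[-1,1]$ and Pinsker's inequality give

$$
\frac1N\sum_i\log\big(1-\lambda(\varphi_i-\mu)\big)\ge\frac{1+\bar\varphi}2\log\frac{1+\bar\varphi}{1+\mu}+\frac{1-\bar\varphi}2\log\frac{1-\bar\varphi}{1-\mu}\ge\frac{\tau^2}2.\qquad∎
$$

### 4.5. A matching algorithm

The learner first locates $P$ in a norm intermediate between $\ell_1$ and $\ell_2$, and then uses typicality. For $K\ge1$ define

$$\|z\|_{(K)}=\max\{\langle u,z\rangle:\ \|u\|_2\le\sqrt d,\ \|u\|_\infty\le K\}.$$

The constants $K$ and $\eta$ of this subsection are unrelated to those of Lemma 5.

**Theorem 6.** *Fix $K$, let $d$ be large, and let $r>0$ and $\tau\le\delta r/(3K)$. There is an algorithm with $O(d)\exp[(1+11\delta)d\tau^2/(2r^2)]$ queries that, for every $P$ and all valid answers, returns $y\in\mathbb R^d$ with $\|P-y\|_{(K)}\le(1+\delta)r$.*

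Put

$$\lambda=(1+2\delta)\tau/r,\qquad t=\lambda\sqrt d,\qquad p=e^{-(1+3\delta)t^2/2}.$$

Then $2\lambda K\le\delta$. We may assume that $t$ exceeds a large constant depending on $\delta$. Indeed, raising $\tau$ until this holds costs a constant factor in the bound, and for large $d$ it preserves the hypothesis.

**Lemma 8.** *Let $\nu$ be a probability measure on a Euclidean ball of radius $2\tau$, with $\mathbb E_\nu\|x-y\|_{(K)}\ge r$ for every $y$. Then there is $\varphi\in\{\pm1\}^d$ such that every slab $\{x:|\langle\varphi,x\rangle-w|\le(1+\delta)\tau\}$, $w\in\mathbb R$, has $\nu$-measure at most $1-p$.*

*Proof.* Suppose instead that every $\varphi$ has such a slab $G_\varphi$ of measure greater than $1-p$. Let $\bar x$ be the mean of $\nu$, and let $u(x)$ attain the maximum defining $\|x-\bar x\|_{(K)}$.

Draw $x,x'$ independently from $\nu$. Then draw independent signs $\varphi_i$ with means $\lambda(u_i(x)-u_i(x'))\in[-\delta,\delta]$. The variable $W=\langle\varphi,x-x'\rangle$ satisfies

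$$
\mathbb EW=2\lambda\,\mathbb E\|x-\bar x\|_{(K)}\ge2(1+2\delta)\tau,\qquad\mathbb EW^2\le(64t^2+16)\tau^2. \tag{10}
$$

The second bound holds because, given $x$ and $x'$, the mean of $W$ is at most $8t\tau$ in modulus and its variance is at most $\|x-x'\|_2^2\le16\tau^2$.

Compare this with the experiment in which the signs have means $-\lambda u_i(x')$. There $\varphi$ is independent of $x$, so $x\notin G_\varphi$ has probability less than $p$. Let $\ell=\sum_i\ell_i$ be the log-likelihood ratio of the first experiment against the second.

Given $x,x'$, the $\ell_i$ are independent and $|\ell_i|\le2\lambda|u_i(x)|$. The relative entropy of a sign with mean $s$ against a fixed sign has second derivative $1/(1-s^2)$ in $s$. So in the first experiment

$$\mathbb E[\ell\mid x,x']\le\frac{t^2}{2(1-\delta^2)}\le(1+\delta)\frac{t^2}2.$$

By Hoeffding's inequality, $\ell>(1+2\delta)t^2/2$ has probability at most $e^{-\delta^2t^2/32}$. Changing measure on the complementary event,

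$$\Pr[x\notin G_\varphi]\le e^{-\delta^2t^2/32}+p\,e^{(1+2\delta)t^2/2}\le2e^{-\delta^2t^2/32}.$$

Comparison with the means $\lambda u_i(x)$ gives the same bound for $x'$. When both points lie in $G_\varphi$ we have $W\le2(1+\delta)\tau$. The Cauchy–Schwarz inequality now gives

$$\mathbb EW\le2(1+\delta)\tau+2\tau\sqrt{64t^2+16}\;e^{-\delta^2t^2/64},$$

which contradicts Eq. (10) for large $t$. ∎

*Proof of Theorem 6.* Query the $d$ Walsh characters and invert the Fourier transform. By Parseval's identity, the result is within Euclidean distance $\tau$ of $P$. Let $\mathcal K_0$ be the ball of radius $2\tau$ around it. After the $j$th further query $\varphi_j$, with answer $w_j$, put

$$\mathcal K_j=\mathcal K_{j-1}\cap\{x:|\langle\varphi_j,x\rangle-w_j|\le(1+\delta)\tau\}.$$

With $b=dt/(\delta r)$, define the convex coercive function

$$\Phi_j(y)=\log\Big[\frac1{\operatorname{vol}\mathcal K_0}\int_{\mathcal K_j}e^{b\|x-y\|_{(K)}}\,dx\Big].$$

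Let $y_j$ minimise $\Phi_j$, and let $\nu_j$ have density proportional to $e^{b\|x-y_j\|_{(K)}}$ on $\mathcal K_j$. At $y_j$, the one-sided directional derivatives of $\Phi_j$ are $b$ times those of the convex function $y\mapsto\mathbb E_{\nu_j}\|x-y\|_{(K)}$. So $y_j$ minimises this function too.

If its minimum is less than $r$, the algorithm stops and returns $y_j$. Otherwise it asks the query that Lemma 8 provides for $\nu_j$. Whatever the answer,

$$\Phi_{j+1}(y_{j+1})\le\Phi_{j+1}(y_j)\le\Phi_j(y_j)-p. \tag{11}$$

*A lower bound on the potential.* The set $\mathcal K_j$ contains $P+\mathcal S_j$, where

$$\mathcal S_j=\{z:\ \|z\|_\infty\le\tau/\sqrt d,\ \ |\langle\varphi_l,z\rangle|\le\delta\tau\text{ for all }l\le j\}.$$

We bound its volume through Šidák's inequality, a device familiar from discrepancy theory [16]. Consider the centred Gaussian with independent coordinates of standard deviation $\sigma=\delta\tau/(2t\sqrt d)$. Each of the $d+j$ slabs defining $\mathcal S_j$ has measure at least $1-2e^{-2t^2}$. For $j\le de^{t^2}$, their intersection therefore has measure at least $e^{-d}$. Hence

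$$
\frac{\operatorname{vol}\mathcal S_j}{\operatorname{vol}\mathcal K_0}\ge\frac{e^{-d}(2\pi\sigma^2)^{d/2}}{(8\pi e\tau^2/d)^{d/2}}=\Big(\frac{\delta}{4e^{3/2}t}\Big)^d\ge e^{-dt}.
$$

Since $\mathcal S_j$ is symmetric, Jensen's inequality yields

$$\Phi_j(y)\ge b\|P-y\|_{(K)}-dt\qquad(j\le de^{t^2}). \tag{12}$$

*Termination.* Evaluating at the centre of $\mathcal K_0$ shows that $\Phi_0(y_0)\le2b\tau\sqrt d\le2dt^2/\delta$. By Eqs. (11) and (12), the algorithm stops within $d(2t^2/\delta+t)/p$ steps, which is less than $de^{t^2}-1$. Including the Walsh queries, it uses at most

$$de^{(1+4\delta)t^2/2}\le d\exp[(1+11\delta)d\tau^2/(2r^2)]$$

queries.

*Correctness.* At the final step,

$$\Phi_j(y_j)=b\,\mathbb E_{\nu_j}\|x-y_j\|_{(K)}-\mathrm{KL}\big(\nu_j\,\|\,\mathrm{Unif}(\mathcal K_0)\big)\le br.$$

Eq. (12) now gives $\|P-y_j\|_{(K)}\le r+dt/b=(1+\delta)r$. ∎

The next lemma converts this estimate into a distribution. It shows that the function $v$ from the lower bound also governs the upper bound.

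**Lemma 9.** *There are $K\ge1$ and $\eta>0$, depending only on $\delta$, with the following property. Let $0<\varepsilon\le\xi_0$, $y\in\mathbb R^d$ and $r=(1-\delta)\sqrt{v(\varepsilon)}$. Then a single distribution is within total variation distance $\varepsilon$ of every $\eta$-typical $P$ with $\|P-y\|_{(K)}\le r$.*

*Proof.* By compactness it suffices to treat finite families of such $P$. Suppose one of them has no such centre. Since $\mathrm{TV}(P,Q)=\max_A[P(A)-Q(A)]$, the minimax theorem gives a random pair $(P,A)$, with $P$ in the family, such that

$$\mathbb EP(A)-\theta>\varepsilon,\qquad\text{where }\theta=\max_i\Pr[i\in A].$$

Enlarging $A$ at random, we may assume that $\Pr[i\in A]=\theta$ for every $i$. By Lemma 4, choose $\varepsilon_1>0$ so that $\sqrt{v(\varepsilon)}\le(2+\delta)\varepsilon$ for $\varepsilon\le\varepsilon_1$.

*Case $\varepsilon\le\varepsilon_1$.* The vector $u=2(\mathbf 1_A-\theta\mathbf 1)$ satisfies $\mathbb Eu=0$, $\mathbb E\|u\|_2^2\le d$ and $\|u\|_\infty\le2$. For $K\ge4/\delta$ we get the contradiction

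$$
2\varepsilon<\mathbb E\langle u,P-y\rangle\le r\,\mathbb E\Big[\frac{\|u\|_2}{\sqrt d}+\frac2K\Big]\le(1-\delta)\Big(1+\frac\delta2\Big)^2\,2\varepsilon\le2\varepsilon.
$$

*Case $\varepsilon>\varepsilon_1$.* Let $\psi$ clip a real number to $[0,L]$, and take $K\ge L/\varepsilon_1\ge L/r$. For $P$ in the family put $w_i=\psi(dP_i)-\psi(dy_i)$ and $s=\|w\|_2/\sqrt d$. Then $s\le r$. Otherwise $w/s$ would be admissible in the definition of the norm, and $\langle w/s,P-y\rangle\ge s>r$.

Given $(P,A)$, draw $(I,X)$ from the coupling that witnesses the typicality of $P$. Put $B=\mathbf 1[I\in A]$ and $Z=\psi(dy_I)$. The index $I$ is independent of $(P,A)$, so $\Pr[B=1\mid I]=\theta$. Hence $B$ is independent of $Z$. Also

$$\mathrm{Cov}(X,B)\ge\mathbb EP(A)-\theta-\eta\ge\varepsilon-\eta.$$

The triple is thus admissible in Eq. (2) at $\varepsilon-\eta$. The triangle inequality through $\psi(X)$ and $\psi(dP_I)$ gives

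$$\sqrt{v(\varepsilon-\eta)}\le\sqrt{\mathbb E(X-L)_+^2}+\sqrt{L\eta}+(1-\delta)\sqrt{v(\varepsilon)}.$$

Choose $L$ large and then $\eta$ small. This contradicts the uniform continuity of $\sqrt v$, since $\sqrt{v(\varepsilon)}\ge2\varepsilon_1$. ∎

### 4.6. Completing the proof

Let $\delta$ now be the parameter of Theorem 1, which we may assume is small. Apply the preceding results with $\delta/100$ in its place and with $\varepsilon_0=\xi_0-\delta/2$.

By Lemma 4 there is a constant $s\in(0,\delta/100)$ such that, whenever $\xi\ge\delta$, the error $\varepsilon'=\varepsilon/(1-s)$ satisfies $\varepsilon'\le\varepsilon_0$ and $v(\varepsilon')\le(1+\delta/100)v(\varepsilon)$. Lemma 2 turns a learner for the ensemble into an $\varepsilon'$-learner for $D$, at a cost of $e^{-\Omega(d)}$ in success probability.

*Part (a).* If $N\tau^2/(2v(\varepsilon'))\ge\kappa_0$, apply Theorem 3. Otherwise $\kappa$ is bounded, and Theorem 4 suffices.

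*Part (b).* Take $K$ and $\eta$ from Lemma 9. Run the algorithm of Theorem 6, with its radius chosen so that its guarantee equals the radius in Lemma 9, and output the centre provided by that lemma. This uses $O(d)e^{(1+\delta)\kappa}$ queries and learns every $\eta$-typical distribution. Lemma 3 bounds the remaining fraction.

*Part (c).* After all $2^d$ sign vectors have been queried, any distribution $Q$ consistent with the answers satisfies $\|P-Q\|_1\le2\tau$. This proves the first claim. The second follows from Theorem 2.

*Part (d).* Use Lemma 2 with $s=\xi/2$, for which $\varepsilon/(1-s)\le\xi_0-\xi/2$, and apply Theorem 5. This gives the first exponent. By continuity of $v$, it also gives the second when $\xi$ is below some constant $\delta'\le\delta$. For $\xi\ge\delta'$ the second exponent follows from part (a) with parameter $\delta'$, because the claimed bound is negative when $\beta<e^{-cd}$.

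Taking $c$ small enough for all four parts completes the proof. ∎

## 5. Discussion

To leading order in the exponent, the complexity depends on the ensemble only through the law $\gamma$. Thus AI and AII are as hard as the unitary group, and DIII is as hard as the orthogonal group. As $\varepsilon\to0$ even this distinction disappears. The gain over Refs. [1–3] comes from the choice of oracle: theirs answers according to the uniform distribution, while ours concedes as much of the target as it can without making it learnable, and hides one bit per outcome.

Three questions remain. When $\tau/\varepsilon$ is a constant in $(0,1]$, we have shown that $q=e^{\Theta(d)}$ but have not identified the constant. When $\varepsilon\to\xi_0$, we have the exponent but not the prefactor. Finally, our algorithm economises only on queries, and we have not bounded its running time.

## References

[1] M. West, *On the average-case complexity of learning states from the circular and Gaussian ensembles*, arXiv:2601.10197.

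[2] A. Nietner, M. Ioannou, R. Sweke, R. Kueng, J. Eisert, M. Hinsche and J. Haferkamp, *On the average-case complexity of learning output distributions of quantum circuits*, arXiv:2305.05765.

[3] O. Shaya, Z. Holmes, C. Hirche and A. Angrisani, *On the complexity of quantum states and circuits from the orthogonal and symplectic groups*, arXiv:2509.07573.

[4] M. Kearns, *Efficient noise-tolerant learning from statistical queries*, J. ACM 45 (1998).

[5] I. Dinur and K. Nissim, *Revealing information while preserving privacy*, PODS 2003.

[6] C. Dwork and S. Yekhanin, *New efficient attacks on statistical disclosure control mechanisms*, CRYPTO 2008.

[7] V. Feldman, *A general characterization of the statistical query complexity*, arXiv:1608.02198.

[8] Y. Filmus, S. Moran and E. Nesterova, *Optimal reconstruction from linear queries*, arXiv:2605.19625.

[9] A. Roth and T. Roughgarden, *Interactive privacy via the median mechanism*, STOC 2010.

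[10] M. Hardt and G. Rothblum, *A multiplicative weights mechanism for privacy-preserving data analysis*, FOCS 2010.

[11] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, *Generalization in adaptive data analysis and holdout reuse*, NeurIPS 2015.

[12] E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil, *Fair regression with Wasserstein barycenters*, arXiv:2006.07286.

[13] T. Le Gouic, J.-M. Loubes and P. Rigollet, *Projection to fairness in statistical learning*, arXiv:2005.11720.

[14] Z. Šidák, *Rectangular confidence regions for the means of multivariate normal distributions*, J. Amer. Statist. Assoc. 62 (1967).

[15] P. Massart, *The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality*, Ann. Probab. 18 (1990).

[16] A. Giannopoulos, *On some vector balancing problems*, Studia Math. 122 (1997).

## Appendix A. Remaining details

*Proof of Lemma 3.* Typicality says that the empirical law of the numbers $dP_i$ is within Wasserstein-1 distance $\eta$ of $\gamma$. Adjoin an independent $X_0\sim\gamma$ to the variables of Lemma 1. Then

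$$\frac1d\sum_{i=0}^N|dP_i-X_i|\le T+\frac{X_0}d+\Big|1-T-\frac Sd\Big|,$$

which is at most $\eta/2$ with probability $1-e^{-\Omega(d)}$.

Let $G_d$ be the empirical distribution function of $X_0,\dots,X_N$, and let $G$ be the distribution function of $\gamma$. Their Wasserstein-1 distance is

$$\int_0^\infty|G_d-G|\le L\|G_d-G\|_\infty+\frac1d\sum_i(X_i-L)_++\mathbb E(X_0-L)_+.$$

Choose $L$ so that the last term is at most $\eta/8$. Bernstein's inequality bounds the middle term by $\eta/4$. The Dvoretzky–Kiefer–Wolfowitz inequality, $\Pr[\|G_d-G\|_\infty>s]\le2e^{-2ds^2}$ [15], bounds the first by $\eta/8$. Both bounds fail with probability $e^{-\Omega(d)}$. ∎

*Proof of Lemma 4.* Monotonicity is immediate. Every admissible triple satisfies

$$\varepsilon\le\mathrm{Cov}(X-Z,B)\le\tfrac12\sqrt{\mathbb E(X-Z)^2},$$

so $v(\varepsilon)\ge4\varepsilon^2$. Taking $B=\mathbf 1[X>1]$ and $Z=1$ gives $v(\varepsilon)\le1/a$.

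*Left continuity.* Let $\varepsilon_j\uparrow\varepsilon$ and take nearly optimal triples. Their second moments are bounded, so a subsequence converges in law. In the limit, $X\sim\gamma$ and $Z$ is independent of $B$. Uniform integrability gives $\mathrm{Cov}(X,B)\ge\varepsilon$, and Fatou's lemma gives $v(\varepsilon)\le\liminf_jv(\varepsilon_j)$.

*Right continuity.* Take a nearly optimal triple at $\varepsilon<\xi_0$. With probability $s$, replace it by $(X',\mathbf 1[X'>1],Z')$, where $X'\sim\gamma$ and $Z'$ is an independent copy of $Z$. In both branches the last variable has the same law and is independent of the bit, so independence holds in the mixture. The covariance $\mathbb E(X-1)B$ becomes at least $(1-s)\varepsilon+s\xi_0>\varepsilon$, while the cost changes by $O(s)$.

*The limit at zero.* Fix $h>0$ and $\theta=1/2$. Let $Y$ take values in $\bigcup_{j\ge0}[2jh,(2j+1)h)$, with sub-probability density $2f(y+h)$ on the event $\Delta=h$ and $f(y)-f(y+h)$ on the event $\Delta=0$. The latter is nonnegative because $f$ is decreasing.

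Then $Y+\Delta B$ has density $f$, and $\Pr[\Delta=0]\le\gamma([0,h])$. This splitting has spread at least $(1-\gamma([0,h]))h/4$ and variance at most $h^2/4$. Taking $h=4(1+s)\varepsilon$ shows that $\limsup_{\varepsilon\to0}v(\varepsilon)/\varepsilon^2\le4(1+s)^2$ for every $s>0$. ∎
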